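# Operator Learning for the Schrödinger Equation from One Sample: Optimal Rates, General Geometry, and Many Particles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much data is needed to learn a Schrödinger evolution with an unknown time-independent potential. A sample consists of an initial wave and an $\varepsilon$-accurate copy of its state at one time $T$. Existing guarantees need a number of samples that is exponential in the dimension, and they predict only at multiples of $T$. We show that one sample suffices to predict at all times, with no smallness assumption on the potential or on $T$. On any closed Riemannian manifold, one Gaussian random wave, observed at a random time, gives operator-norm error $|t|\,\varepsilon^{1-O(1/r)}$ at time $t$, where $r$ is the Sobolev smoothness of the potential. On the torus, for almost every $T$, one designed wave attains the rate $\varepsilon^{r/(r+2)+o(1)}$ on smooth test waves, and unlimited data cannot improve this exponent. For $N$ interacting bosons or fermions, one sample of accuracy polynomial in $1/N$ suffices.

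## 1 Introduction

Operator learning replaces repeated calls to a PDE solver by a surrogate fitted to input–output pairs. Each pair costs a simulation or an experiment, so the number of pairs is a basic measure of cost.

Patel, Subedi and Tewari [2025] studied this cost for the Schrödinger equation on the $d$-dimensional torus. They query an $\varepsilon$-accurate solver on the lowest $n$ Fourier modes and extend linearly. On waves of Sobolev smoothness $s>d/2$, their error is of order $\varepsilon+n^{-s/d}$, and this is tight for their estimator. Accuracy $\delta$ therefore takes about $\delta^{-d/s}$ queries. For time-independent potentials they also bound the error at times $2T,3T,\dots$. They leave open what the best possible estimator achieves, how much of the gain comes from choosing the inputs actively, and whether interacting particles can be handled.

We address these three questions for time-independent potentials. The data are two snapshots of one solution. No time derivative is available, so the potential cannot be read off the equation, and energies are seen only modulo $2\pi/T$. We establish the following.

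**(i) (One Passive Sample)** On every closed manifold, one draw from the Gaussian random field commonly used to train neural operators, observed at a random time, determines the whole unitary group. The dependence on the data is Hölder continuous, with exponent tending to $1$ as the potential becomes smoother (Theorem 2).

**(ii) (Optimal Rate)** On the torus, one designed query and a globally convergent iteration attain the minimax exponent of learners with unlimited queries (Theorems 3 and 4, Corollary 6). The exponent depends on how well $T/\pi$ is approximated by rationals.

**(iii) (Every Observation Time)** On tori of dimension at least two, one fixed wave identifies every bounded potential at every $T>0$, including revival times (Theorem 5).

**(iv) (Many Particles)** For $N$ bosons or fermions, one query gives an operator-norm guarantee. The required accuracy, the momenta used, and the number of amplitudes read are all polynomial in $N$ (Theorem 7).

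### 1.1 Related Works on Operator Learning and Inverse Problems

Elliptic solution operators can be learned from polylogarithmically many samples [Boullé et al., 2023; Schäfer and Owhadi, 2024]. Our designed queries borrow from this literature the idea of superposing well-separated probes. He et al. [2022] identify constant-coefficient equations from two snapshots. Boullé et al. [2026] study identification from one input–solution pair when the equation is linear in finitely many unknown coefficients. Our unknown is a function, and it enters the data nonlinearly.

Caro and Ruiz [2024] posed the problem of recovering a potential on $\mathbb R^d$ from the entire initial-to-final-state map. For decaying time-independent potentials, Cañizares et al. [2025, 2026] proved uniqueness. Cañizares and Zacharopoulos [2026] proved $H^{-1}$ stability with Hölder exponent up to $1/d$, in terms of a weighted distance that dominates the operator norm. These results use all initial states. We use one, on compact spaces, where waves recur instead of escaping.

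For spin systems, Li et al. [2020] recover a Hamiltonian from energy conservation. Cedillo Vayson de Pradenne et al. [2026] learn random local qubit Hamiltonians at one random time from polynomially many inputs, through a lower bound on commutators with the propagator. The averaging over $T$ in our Lemma 9 is the trace argument of their Theorem B.1. Bluhm et al. [2025] learn external potentials of free fermions in the continuum from short-time evolutions.

We also use three classical ideas. Playing small-ball probabilities against covering numbers comes from embedding theory [Hunt and Kaloshin, 1999]. The reduction to directional averages of a periodic potential is due to Eskin et al. [1984]; see also Anantharaman and Macià [2014]. Heat traces detect the $L^2$ norm of a bounded potential, as in Smith and Zworski [2016].

## 2 Preliminaries

Let $\Omega$ be a smooth, closed, connected Riemannian manifold of dimension $d$, with its measure normalized to mass one. Let $(\varphi_a)$ be an orthonormal basis with $-\Delta\varphi_a=\nu_a\varphi_a$. We write $\|\cdot\|$ for the $L^2$ norm and the $L^2$ operator norm, and $\|f\|_{\mathcal H^s}=\|(1-\Delta)^{s/2}f\|$. The Hilbert–Schmidt norm is $\|\cdot\|_{\rm HS}$, and $s_n(X)$ is the $n$-th largest singular value of $X$.

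On $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ we take $\varphi_k=e^{ik\cdot x}$ and write
$$f[k]=\langle f,\varphi_k\rangle,\qquad \omega(k,m)=|k+m|^2-|k|^2 .$$

### 2.1 Schrödinger Equation

Let $H_V=-\Delta+V$, $F_V(t)=e^{-itH_V}$ and $F_V=F_V(T)$. Adding a constant to $V$ changes only a global phase, and adding $2\pi/T$ does not change $F_V$ at all. We therefore fix the mean. For $r>d/2$ and $R>0$, let
$$\mathcal V=\Big\{V\text{ real}:\ \int_\Omega V=0,\ \|V\|_{\mathcal H^r}\le R\Big\}.$$
Constants $c,C>0$ may depend on the fixed parameters of a statement, but not on the potentials in $\mathcal V$.

For bounded real $V,V'$, put $W=V-V'$ and $E=F_V-F_{V'}$. Each Hamiltonian commutes with its own propagator, so on $\mathcal H^2$,
$$H_{V'}E-EH_{V'}=[F_V,W].\tag{1}$$
This identity is exact however large $W$ is, which is why our estimates are global.

### 2.2 Problem Formulation and Goal

The learner knows $T$ and has access to a solver $\mathrm P$ with $\|\mathrm P(u)-F_Vu\|\le\varepsilon\|u\|$. The solver's errors may be adversarial. The learner outputs operators $\widehat F(t)$, $t\in\mathbb R$, and its loss is the prediction error per unit time,
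$$\mathcal L_s(\widehat F,V)=\sup_{t\ne0}\ \sup_{\|u\|_{\mathcal H^s}\le1}\frac{\|\widehat F(t)u-F_V(t)u\|}{|t|}.$$
Let $\mathcal R_n(\varepsilon)$ be the minimax expected loss over $V\in\mathcal V$ and all such solvers, for learners making $n$ queries. The queries may be adaptive and randomized. Let $\mathcal R_\infty(\varepsilon)$ be the corresponding risk when the learner is given the whole map $\mathrm P$.

## 3 Data Collection Strategies and Estimators

### 3.1 Estimators

Both estimators see one pair $(\psi,y)$ with $y=\mathrm P(\psi)$. They produce $\widehat V\in\mathcal V$ and predict with $\widehat F(t)=F_{\widehat V}(t)$.

**Passive data.** Fix $\gamma>d/2$, let $G=(1-\Delta)^{-\gamma/2}$, and draw
$$\psi=\sum_a\xi_a\,G\varphi_a,\qquad \xi_a\ \text{independent real standard Gaussians}.\tag{2}$$
Let $\widehat V$ minimize $\|F_{V'}\psi-y\|$ over $V'\in\mathcal V$. A minimizer exists because $\mathcal V$ is compact in $L^\infty$.

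**Active data.** Let $\Omega=\mathbb T^d$, and suppose that for some $\mu>2$ and $c_0>0$,
$$\operatorname{dist}(gT/\pi,\mathbb Z)\ge c_0\,g^{1-\mu}\qquad\text{for all integers }g\ge1.\tag{3}$$
Almost every $T$ satisfies (3) for every $\mu>2$. Every rational $T>0$ satisfies it with $\mu=8$ [Zeilberger and Zudilin, 2020].

Given a large $M$, set $J=\lceil\log^2M\rceil$ and $K=\lceil2M^{\mu-1}/c_0\rceil$. Fix $k_1,\dots,k_J\in\{K+1,\dots,2K\}^d$ satisfying conditions (P1)–(P4) of Appendix C. These conditions do not involve $V$, and a uniformly random choice satisfies them with probability tending to one. The query is
$$\psi=J^{-1/2}\sum_{j=1}^J\varphi_{k_j}.$$
Put $b_j(m)=e^{-iT|k_j+m|^2}-e^{-iT|k_j|^2}$. Define a linear decoder $D$ by
$$(Df)[m]=\frac{\sqrt J\,\sum_j\overline{b_j(m)}\,\omega(k_j,m)\,f[k_j+m]}{\sum_j|b_j(m)|^2}\qquad(0<|m|\le M),$$
with all other coefficients zero. Starting from $V_0=0$, iterate
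$$V_{\ell+1}=\operatorname{Proj}_{\mathcal V}\big(V_\ell+D(y-F_{V_\ell}\psi)\big),\tag{4}$$
where $\operatorname{Proj}_{\mathcal V}$ is the nearest-point projection in $L^2$. Each step simulates a known candidate potential and makes no further call to $\mathrm P$.

**Remark.** Patel et al. assume accuracy only on individual Fourier modes. For a linear solver, this gives accuracy $\sqrt J\,\varepsilon$ on the active query, which costs one logarithmic factor.

### 3.2 On Unitarity of the Estimators

Both surrogates are exactly unitary groups on all of $L^2$. Their loss is controlled by the error in the potential, as we prove in Appendix A.

**Proposition 1.** *Let $V,V'\in\mathcal V$.*

*(i) $\mathcal L_0(F_{V'}(\cdot),V)\le\|V-V'\|_\infty$. For $s>d/2$, also $\mathcal L_s(F_{V'}(\cdot),V)\le C\|V-V'\|$.*

*(ii) For every $\widehat F$ and $s\ge0$, we have $\mathcal L_s(\widehat F,V)+\mathcal L_s(\widehat F,V')\ge\|V-V'\|$.*

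## 4 Error Analysis and Convergence Rates

### 4.1 Upper Bounds

Our first theorem makes no assumption on the geodesic flow or on eigenvalue multiplicities.

**Theorem 2 (One Passive Sample).** *Let $r>\max\{\gamma+2,\ 3d/2+3\}$, and set*
$$\kappa=\frac{(d+10)\,r}{r-\gamma-2},\qquad \alpha=\frac{r-3d/2-3}{r+\kappa(\gamma+2)}.$$
*Let $T$ be uniform on a nondegenerate compact interval $I\subset(0,\infty)$, and let $\psi$ be drawn independently from (2). For every $\beta>0$ there is a constant $C$ such that, for each $V\in\mathcal V$, with probability at least $1-\beta$,*
$$\|V-V'\|_\infty\le C\,\|F_V\psi-F_{V'}\psi\|^{\alpha}\qquad\text{for all }V'\in\mathcal V.$$
*On the same event, the passive estimator satisfies $\|\widehat V-V\|_\infty\le C\varepsilon^\alpha$.*

We have not optimized $\alpha$. It satisfies $1-\alpha=O(1/r)$, and Theorem 4 shows that this order cannot be improved.

The proof, in Appendix B, shows that two propagators cannot differ in only a few directions. A Weyl law implies that $[F_V,W]$ has many large singular values, and (1) transfers them to $E$. A Gaussian wave is then exponentially unlikely to make $E\psi$ small. The exponent exceeds the metric entropy of $\mathcal V$, so one wave tests all competitors at once.

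On the torus, a designed query gives a better exponent and an explicit algorithm.

**Theorem 3 (One Active Query).** *Let $\Omega=\mathbb T^d$ and $r>d/2$, and assume (3). For all sufficiently large $M$, all $V\in\mathcal V$ and all $\ell\ge0$, the iterates (4) satisfy*
$$\|V_\ell-V\|\le2^{-\ell}R+C\big(M^{-r}+\varepsilon M^{\mu}\big).$$
*With $M\asymp\varepsilon^{-1/(r+\mu)}$, the error is at most $C\varepsilon^{r/(r+\mu)}$ after $O(\log(1/\varepsilon))$ steps.*

For $\mu$ close to $2$, the query uses frequencies only slightly above $M$, the resolution needed to represent the potential. The proof, in Appendix C, shows that $D$ approximately inverts the nonlinear map $V\mapsto F_V\psi$ on all of $\mathcal V$.

### 4.2 Lower Bounds

The next result applies to every learner.

**Theorem 4 (Lower Bound).** *Let $\Omega=\mathbb T^d$ and $s\ge0$.*

*(i) Let $2\le\mu\le2r+1$, and let $g$ be an odd positive integer with $\operatorname{dist}(gT/2\pi,\mathbb Z)\le g^{1-\mu}$. Then $\mathcal R_\infty(\varepsilon)\ge c\,g^{-r}$ for all $\varepsilon\ge g^{-r-\mu}$, with $c$ independent of $g$.*

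*(ii) If $T/2\pi$ is rational with odd denominator, then $\mathcal R_\infty(\varepsilon)\ge c\,\varepsilon^{1/3}$ for $0<\varepsilon\le1$.*

At $\varepsilon=g^{-r-\mu}$, part (i) matches the rate of Theorem 3. Part (ii) shows that some condition on $T$ is necessary: at these revival times the exponent is at most $1/3$, however smooth the potential is. The solver used in the proof (Appendix D) is linear and unitary.

### 4.3 Identifiability at Every Observation Time

Revivals damage stability, but uniqueness survives them.

**Theorem 5.** *Let $\Omega=\mathbb T^d$ with $d\ge2$.*

*(i) There is a wave $\psi_*\in L^2$ such that, for every $T>0$, the map $V\mapsto F_V\psi_*$ is injective on bounded real potentials of mean zero.*

*(ii) Fix any $T>0$, and let $r>\gamma d/(d-1)$. For almost every $\psi$ drawn from (2), the map $V\mapsto F_V\psi$ is injective on $\mathcal V$.*

The proof, in Appendix E, uses waves that travel rapidly along rational subtori. These reduce the problem to a rigidity statement on the circle.

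## 5 Time Generalization

The preceding bounds control predictions before, between and beyond the multiples of $T$.

**Corollary 6.** *(i) On the event of Theorem 2, the passive estimator satisfies*
$$\|\widehat F(t)u-F_V(t)u\|\le C\,|t|\,\varepsilon^\alpha\,\|u\|\qquad\text{for all }t\in\mathbb R,\ u\in L^2(\Omega).$$

*(ii) Let $\Omega=\mathbb T^d$ and $r,s>d/2$. Suppose (3) holds for every $\mu>2$, as it does for almost every $T$. Then, as $\varepsilon\to0$,*
$$\mathcal R_1(\varepsilon)=\varepsilon^{\frac r{r+2}+o(1)}\qquad\text{and}\qquad\mathcal R_\infty(\varepsilon)=\varepsilon^{\frac r{r+2}+o(1)}.$$

Part (i) needs no smoothness of the test wave. By part (ii), the $\delta^{-d/s}$ queries of accuracy $\delta$ used by the linear estimator can be replaced by one query of accuracy $\delta^{1+2/r+o(1)}$. The optimality concerns the all-time loss $\mathcal L_s$. At $t=T$ alone, a learner given all of $\mathrm P$ trivially has error $\varepsilon$. The proof is in Appendix D.

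## 6 Interacting Particles

Consider $N\ge2$ particles on $\mathbb T^d$ with Hamiltonian
$$-\Delta+\mathbf V,\qquad\mathbf V=\sum_av(x_a)+\sum_{a<b}w(x_a-x_b).$$
Here $v,w\in\mathcal V$ are unknown and $w$ is even. The solver acts on the symmetric subspace (bosons) or the antisymmetric subspace (fermions) of $L^2(\mathbb T^{Nd})$.

**Theorem 7.** *Assume (3). There are constants $A,c,C$, independent of $N$, such that the following holds for every $\delta\in(0,1)$. There is one query, a normalized sum of $d+2$ symmetrized or antisymmetrized plane waves, and a closed-form estimator $(\widehat v,\widehat w)$ with*
$$\|F_{\widehat{\mathbf V}}(t)-F_{\mathbf V}(t)\|\le\delta\,|t|\quad\text{for all }t\in\mathbb R,\qquad\text{whenever }\varepsilon\le c\,(\delta/N)^A.$$
*The momenta in the query and the number of output amplitudes read are at most $C(N/\delta)^A$.*

The time $T$ stays fixed while $\|\mathbf V\|_\infty$ may grow like $N^2$, so this is not a short-time expansion. The theorem concerns the cost of learning. It does not assert that the learned dynamics can be simulated efficiently on a classical computer. The proof is in Appendix F.

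## 7 Discussion

For time-independent potentials, the attainable exponent is set by the solver's accuracy and the observation time, rather than by the number of samples. The structure of the equation already makes one passive sample sufficient. Active design supplies the sharp exponent and a convergent algorithm.

Several questions remain. The passive estimator solves a nonconvex problem, and we know neither an efficient algorithm for it nor its exact rate. The exceptional times in Theorem 2 may depend on $V$. Finally, identity (1) expresses conservation of energy, so our results do not cover the time-dependent Hamiltonians allowed in the one-step bound of Patel et al.

## Appendix A. Standard Facts and Proof of Proposition 1

We use the following facts, uniformly over $V\in\mathcal V$.

**(F1)** Multiplication by $V$ is bounded on $\mathcal H^\sigma$ for $0\le\sigma\le r$. By elliptic regularity and interpolation, $\|(H_V+C)^{\sigma/2}f\|\asymp\|f\|_{\mathcal H^\sigma}$ for $0\le\sigma\le r+2$. Hence $F_V(t)$ is bounded on these spaces uniformly in $t$.

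**(F2)** (Agmon's inequality.) For integers $i\ge0$, $\sigma>i+d/2$ and $\Lambda\ge1$,
$$\|f\|_{C^i}\le C\Lambda^{i+d/2}\big(\|f\|+\Lambda^{-\sigma}\|f\|_{\mathcal H^\sigma}\big).$$

**(F3)** (Weyl laws [Hörmander, 1968; Xu, 2004].) For $\Lambda\ge1$, at most $C\Lambda^d$ indices have $\nu_a\le\Lambda^2$. For large $\Lambda$, every point $x$ and every tangent vector $v$ at $x$,
$$\sum_{\nu_a\le\Lambda^2}|v\cdot\nabla\varphi_a(x)|^2\ge c\Lambda^{d+2}|v|^2.$$

**(F4)** (Entropy [Birman and Solomyak, 1967].) For $0<\delta\le1$, the set $\mathcal V$ is covered by $\exp(C\delta^{-d/r})$ balls of radius $\delta$ in $L^\infty$.

For bounded real potentials, $u,z\in\mathcal H^2$ and $\lambda\in\mathbb R$, Duhamel's formula gives
$$F_V(t)-F_{V'}(t)=-i\int_0^tF_V(t-\tau)\,W\,F_{V'}(\tau)\,d\tau,\tag{5}$$
$$\|F_V(t)u-e^{-it\lambda}u\|\le2\|z\|+|t|\,\|(H_V-\lambda)(u-z)\|.\tag{6}$$
On the torus, $[H_V,F_V]=0$ gives
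$$(|l|^2-|k|^2)\,\langle F_V\varphi_k,\varphi_l\rangle=\langle[F_V,V]\varphi_k,\varphi_l\rangle.\tag{7}$$

*Proof of Proposition 1.* The first bound in (i) is immediate from (5). For the second, (F1) and Sobolev embedding give $\|F_{V'}(\tau)u\|_\infty\le C\|u\|_{\mathcal H^s}$ for all $\tau$, and we apply (5) again. For (ii), take $u=1$, use the triangle inequality, and let $t\to0$ in (5). ∎

## Appendix B. Proof of Theorem 2

We use the following counting fact. Suppose $\operatorname{rank}X\le q$ and $\|X\|_{\rm HS}^2\ge qa^2$. The singular values that are at most $a/2$ contribute at most $qa^2/4$, so
$$X\text{ has at least }\tfrac34\,qa^2/\|X\|^2\text{ singular values above }a/2.\tag{8}$$

### B.1 One Sample Tests a Whole Family

**Lemma 8.** *Fix $T$ in a bounded interval, $0<\rho\le1$ and $B\ge1$. Let $\mathcal A$ be a set of operators $E=F_V-F_{V'}$, with $V,V'\in\mathcal V$, each satisfying $s_n(EG)\ge\rho$. For $\psi$ drawn from (2),*
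$$\mathbb P\Big(\|\psi\|\le B\ \text{ and }\ \inf_{E\in\mathcal A}\|E\psi\|<\rho/16\Big)\le\exp\big(C(B/\rho)^{d/r}-n\big).$$

*Proof.* Fix $E\in\mathcal A$. Let $Q$ be the matrix of the trace-class operator $(EG)^*EG$ in the basis $(\varphi_a)$. Since $\xi$ is real, $\|E\psi\|^2$ is the quadratic form of $(Q+\overline Q)/2$ at $\xi$. This real matrix dominates $Q/2$, so it has at least $n$ eigenvalues of size at least $\rho^2/2$.

Thus $\|E\psi\|^2$ stochastically dominates $\rho^2\chi_n^2/2$. The bound $\mathbb P(\chi_n^2\le x)\le(ex/n)^{n/2}$, with $x=1/32$, gives $\mathbb P(\|E\psi\|\le\rho/8)\le e^{-n}$.

By (5) and (F4), $\mathcal A$ contains an operator-norm net of radius $\rho/(16B)$ with at most $\exp(C(B/\rho)^{d/r})$ elements. A union bound over this net finishes the proof. ∎

### B.2 A Lower Bound on Commutators

Fix $V\in\mathcal V$, and let $(\lambda_j,\phi_j)$ be the eigenpairs of $H=H_V$. Let $\Pi$ and $\widetilde\Pi$ be the spectral projections of $H$ onto $(-\infty,K^2]$ and $(-\infty,2K^2]$.

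By (F1) and (F2), $\|\Pi f\|_{C^i}\le CK^{i+d/2}\|f\|$ for $i\le2$. By duality,
$$\sum_{\lambda_j\le K^2}|\nabla^i\phi_j(x)|^2\le CK^{d+2i}\qquad(i=0,1,2).\tag{9}$$
In particular, $\operatorname{rank}\Pi\le CK^d$, and $\|f\Pi\|_{\rm HS}\le CK^{d/2}\|f\|$ for every function $f$.

**Lemma 9.** *Let $M$ be large and $K\ge M^{d+10}$. Outside a set of $T\in I$ of probability at most $C/M$, every real $w\in\operatorname{span}\{\varphi_a:0<\nu_a\le M^2\}$ satisfies*
$$\|\widetilde\Pi[F_V,w]\Pi\|_{\rm HS}\ge cK^{d/2}M^{-d-3}\|w\|.$$

*Proof.* Normalize $\|\nabla w\|=1$. Then $\|w\|\le C$, $\|w\|_{\mathcal H^i}\le CM^{i-1}$ for $i\ge1$, and $\|w\|_{C^2}\le CM^{2+d/2}$. Put $w_{kj}=\langle w\phi_j,\phi_k\rangle$ and
$$m_i=\sum_{\lambda_j\le K^2}\sum_k|\lambda_k-\lambda_j|^i\,|w_{kj}|^2.$$

**Upper bounds on the moments.** We have $m_0=\|w\Pi\|_{\rm HS}^2\le CK^d$. Next,
$$[H,w]=-2\nabla w\cdot\nabla-\Delta w,\qquad[H,[H,w]]=[\Delta,[\Delta,w]]+2\nabla w\cdot\nabla V.$$
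The double commutator has order two. Its coefficients of order $i$ are linear in the derivatives of $w$ up to order $4-i$, and $\nabla V$ is bounded. So (9) gives
$$m_4=\|[H,[H,w]]\Pi\|_{\rm HS}^2\le CK^d(K^2M+KM^2+M^3)^2\le CK^{d+4}M^2.$$

**Lower bound on the second moment.** Let $\Pi_0$ project onto the $\varphi_a$ with $\nu_a\le K^2/2$. For such $a$,
$$(1-\Pi)\varphi_a=(H-\nu_a)^{-1}(1-\Pi)V\varphi_a,$$
which has $\mathcal H^1$ norm at most $C/K$ by (F1). Applying (F3) with $v=\nabla w(x)$ and integrating, we obtain
$$m_2^{1/2}\ge\|[H,w]\Pi\Pi_0\|_{\rm HS}\ge2\|(\nabla w\cdot\nabla)\Pi_0\|_{\rm HS}-C\|w\|_{C^2}K^{d/2}\ge cK^{d/2+1}.$$

**Mass away from the diagonal.** Let $\mathcal S$ be the set of pairs $(j,k)$ with $\lambda_j\le K^2$ and $1\le|\lambda_k-\lambda_j|\le K^2$. The other pairs contribute at most $m_0+m_4/K^4\le m_2/2$ to $m_2$. By Cauchy–Schwarz,
$$\sum_{\mathcal S}|w_{kj}|^2\ge\frac{m_2^2}{4m_4}\ge c_1K^dM^{-2}.\tag{10}$$

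**Averaging over $T$.** Call a pair in $\mathcal S$ *bad* if $|e^{-iT\lambda_k}-e^{-iT\lambda_j}|\le M^{-d-2}$. Each pair is bad with probability at most $CM^{-d-2}$. Define
$$Z=\sum_{0<\nu_a\le M^2}\nu_a^{-1}\sum_{\text{bad }(j,k)}|\langle\varphi_a\phi_j,\phi_k\rangle|^2.$$
By (F3), $\sum_{0<\nu_a\le M^2}\nu_a^{-1}\le CM^{d-1}$. Together with (9), this gives $\mathbb EZ\le CK^dM^{-3}$. So $Z\le c_1K^dM^{-2}/2$ outside an event of probability at most $C/M$, and this event does not depend on $w$.

Expanding $w$ in the $\varphi_a$ and using Cauchy–Schwarz gives $\sum_{\rm bad}|w_{kj}|^2\le Z$. The good pairs therefore carry mass at least $c_1K^dM^{-2}/2$ in (10). For each of them, $\widetilde\Pi[F_V,w]\Pi$ has the matrix entry $(e^{-iT\lambda_k}-e^{-iT\lambda_j})w_{kj}$. The lemma follows. ∎

### B.3 Completing the Proof

Let $M$ be a large power of two, let $K=M^\kappa$, and suppose that $T$ satisfies the conclusion of Lemma 9. For a large constant $C_1$, let $\mathcal A_M$ consist of the operators $E=F_V-F_{V'}$ with $V'\in\mathcal V$ and $\|W\|\ge C_1M^{d+3-r}$.

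**The commutator has many large singular values.** Take $E\in\mathcal A_M$ and put $X=\widetilde\Pi[F_V,W]\Pi$. Let $w$ be the projection of $W$ onto the modes with $\nu_a\le M^2$, so that $\|W-w\|\le CM^{-r}$. Since $F_V$ commutes with $\Pi$, Lemma 9 and (9) give
$$\|X\|_{\rm HS}\ge cK^{d/2}M^{-d-3}\|w\|-CK^{d/2}M^{-r}\ge cK^{d/2}M^{-d-3}\|W\|.$$
By (F2), $\|X\|\le2\|W\|_\infty\le CM^{d/2}\|W\|$. Hence (8) yields
$$s_{2n}(X)\ge cM^{-r},\qquad n=\lfloor cK^dM^{-3d-6}\rfloor.$$

**Transfer to the propagators.** By (1),
$$X=(\widetilde\Pi H_{V'})\,(EG)\,(G^{-1}\Pi)-\widetilde\Pi\,(EG)\,(G^{-1}H_{V'}\Pi).$$
By (F1), we have $\|\widetilde\Pi H_{V'}\|\le CK^2$, $\|G^{-1}\Pi\|\le CK^\gamma$ and $\|G^{-1}H_{V'}\Pi\|\le CK^{\gamma+2}$. Since $s_{2n}(Y+Y')\le s_n(Y)+s_n(Y')$, it follows that
$$s_n(EG)\ge\rho_M:=cM^{-r}K^{-\gamma-2}.$$

**Comparison with the entropy.** Our choice of $\kappa$ gives
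$$n\,\rho_M^{d/r}\ge cK^{d(r-\gamma-2)/r}M^{-4d-6}=cM^{d(d+10)-4d-6}\ge cM.$$
Fix $B\ge1$ with $\mathbb P(\|\psi\|>B)\le\beta/2$. The set $\mathcal A_M$ does not depend on $\psi$, so Lemma 8 applies conditionally on $T$. Its bound is at most $e^{-n/2}$ for large $M$.

The failure probabilities $C/M+e^{-n/2}$ sum to at most $\beta/2$ over powers of two $M\ge M_0$, where $M_0$ does not depend on $V$. So, with probability at least $1-\beta$, we have $\|\psi\|\le B$, and for all these $M$ and all $V'\in\mathcal V$,
$$\|E\psi\|<\rho_M/16\ \Longrightarrow\ \|W\|<C_1M^{d+3-r}\ \Longrightarrow\ \|W\|_\infty\le CM^{3d/2+3-r}.$$
The last implication is (F2).

If $E\psi=0$, let $M\to\infty$. If no $M\ge M_0$ satisfies the premise, then $\|E\psi\|\ge c$ and the claimed inequality is trivial. Otherwise take the largest such $M$. Then $\|E\psi\|\ge cM^{-r-\kappa(\gamma+2)}$, which gives $\|W\|_\infty\le C\|E\psi\|^\alpha$.

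Finally, the minimizer satisfies $\|F_{\widehat V}\psi-F_V\psi\|\le2\varepsilon B$. ∎

## Appendix C. Proof of Theorem 3

All $o(1)$ terms refer to $M\to\infty$. They are uniform over $\mathcal V$, over the indices, and over $|t|\le T$. We write $f_{\le J}$ and $f_{>J}$ for Fourier truncations.

**Choosing the frequencies.** We require the following, for all $0<|m|\le M$ and $|p|\le J$.

- **(P1)** $\big||k_i|^2-|k_j|^2\big|\ge J^2KM$ for $i\ne j$.
- **(P2)** $|k_j\cdot p|\ge J^2M$ for all $j$, if $p\ne0$.
- **(P3)** $\sum_j|b_j(m)|^2\ge J$.
- **(P4)** At most $\sqrt J$ indices $j$ have $|\omega(k_j+p,m)|\le M$.

Draw the $k_j$ independently and uniformly. By conditioning on all coordinates but one, each inequality in (P1) or (P2) fails with probability at most $CJ^2M/K$. Since $M/K\le CM^{2-\mu}$, a union bound applies. Similarly, (P4) fails for a given $(m,p)$ with probability at most $(CJM/K)^{\sqrt J}$, which decays faster than any power of $M$.

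For (P3), choose a coordinate with $m_i\ne0$. By (3),
$$|\mathbb Ee^{-iT\omega(k_j,m)}|\le(K|\sin Tm_i|)^{-1}\le1/4.$$
Thus $\mathbb E|b_j(m)|^2\ge3/2$. By Hoeffding's inequality, (P3) fails for some $m$ with probability at most $CM^de^{-J/32}=o(1)$.

We have $|\omega(k_j,m)|\le CKM$, and (P1) gives $|k_i-k_j|>2M$. By (P3) and Cauchy–Schwarz, $\|D\|\le CKM\le CM^\mu$.

The main estimate is that, for all $V,V'\in\mathcal V$,
$$\|D(E\psi)-W\|\le o(1)\|W\|+CM^{-r}.\tag{11}$$
Call a quantity *negligible* if it is bounded by an expression of the form on the right.

**Localization.** Let $\|f\|_{(k)}=\|\varphi_{-k}f\|_{\mathcal H^r}$. The free flow preserves this norm, and multiplication by $V$ is bounded on it uniformly in $k$. By the Dyson series, $F_V(t)$ is also bounded on it uniformly in $k$.

**The flow is almost free near $k_j$.** Let $\Pi_j$ project onto the modes $l$ with $|l-k_j|\le2M$. For these $l$ and $0<|p|\le J$, (P2) gives $|\omega(l,p)|\ge M$. Define
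$$S\varphi_l=\sum_{0<|p|\le J}\frac{V[p]}{\omega(l,p)}\,\varphi_{l+p}$$
on these modes, and $S=0$ on the others. Then $\|S\|\le C/M$ and $[H_0,S]=V_{\le J}\Pi_j$. Therefore
$$H_V(\Pi_j-S)-(\Pi_j-S)H_0=V_{>J}\Pi_j-VS$$
has norm $o(1)$. Duhamel's formula gives $\|(F_V(t)-F_0(t))\Pi_j\|=o(1)$.

Let $|k-k_j|\le J$. The function $(F_V(t)-F_0(t))\varphi_k$ is $o(1)$ in $L^2$ and bounded in $\|\cdot\|_{(k)}$. By (F2), it is $o(1)$ in $L^\infty$. Also, $\|(1-\Pi_j)W\varphi_k\|\le CM^{-r}$. We may thus replace first the right propagator and then the left one by the free flow. For all $V''\in\mathcal V$ and $|t|,|t'|\le T$, this shows that
$$\|F_V(t)WF_{V''}(t')\varphi_k-F_0(t)WF_0(t')\varphi_k\|\quad\text{is negligible.}\tag{12}$$

**Diagonal terms.** Identity (1) can be written as
$$[H_0,E]=[F_V,W]+[E,V'].\tag{13}$$
By (12), $[F_V,W]\varphi_{k_j}$ differs negligibly from $[F_0,W]\varphi_{k_j}$. The coefficient of the latter at $k_j+m$ is $b_j(m)W[m]$.

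For the second commutator, (5) and (12) show that, up to a negligible term,
$$\|E\varphi_{k_j+p}\|\le\Big(\sum_m|W[m]|^2\min\Big\{T,\frac2{|\omega(k_j+p,m)|}\Big\}^2\Big)^{1/2}\qquad(|p|\le J).$$
By (P4) and $W[0]=0$, the root mean square of this quantity over $j$ is negligible. For arbitrary $k$, (5) and localization give $\|E\varphi_k\|\le C\|W\|$. Now
$$[E,V']\varphi_{k_j}=\sum_pV'[p]\,E\varphi_{k_j+p}-V'E\varphi_{k_j},$$
where $\sum_p|V'[p]|\le C$ and $\sum_{|p|>J}|V'[p]|=o(1)$. So the root mean square of $\|[E,V']\varphi_{k_j}\|$ over $j$ is negligible.

**Cross terms.** Let $i\ne j$ and $|m|\le M$. By (P1), $\big||k_j+m|^2-|k_i|^2\big|\ge J|\omega(k_j,m)|$. Hence
$$\big|\omega(k_j,m)\,(E\varphi_{k_i})[k_j+m]\big|\le J^{-1}\big|([H_0,E]\varphi_{k_i})[k_j+m]\big|.$$
By (13) and localization, $\|[H_0,E]\varphi_{k_i}\|_{(k_i)}\le C$. Since $|k_j+m-k_i|\ge M$, the right side has $\ell^2$ norm in $m$ at most $CJ^{-1}M^{-r}$. The sum over $i$ is therefore negligible.

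**Conclusion.** We have shown that, for $0<|m|\le M$,
$$\sqrt J\,\omega(k_j,m)\,(E\psi)[k_j+m]=b_j(m)W[m]+e_j(m),$$
where $\big(J^{-1}\sum_{j,m}|e_j(m)|^2\big)^{1/2}$ is negligible. By (P3) and Cauchy–Schwarz, this quantity bounds $\|D(E\psi)-W_{\le M}\|$. This proves (11).

The set $\mathcal V$ is closed and convex, so its projection is nonexpansive. Taking $V'=V_\ell$ in (11), for large $M$, gives
$$\|V_{\ell+1}-V\|\le\tfrac12\|V_\ell-V\|+CM^{-r}+CM^\mu\varepsilon.$$
Iterating this inequality completes the proof. ∎

## Appendix D. Proofs of Theorem 4 and Corollary 6

**Two hard potentials.** Let $V=a\cos(gx_1)$, with $g$ odd and $0<a\le1$, and put $\theta=\operatorname{dist}(gT/2\pi,\mathbb Z)$. Let $V(t)=F_0(-t)VF_0(t)$ and $B(t)=\int_0^tV(\tau)\,d\tau$. Then
$$B(t)\varphi_k=\frac a2\sum_\pm\frac{e^{it\omega_\pm}-1}{i\omega_\pm}\,\varphi_{k\pm ge_1},\qquad\omega_\pm=g(g\pm2k_1).$$
Each $\omega_\pm$ is a nonzero multiple of $g$, because $g$ is odd. Thus $\|B(t)\|\le2a/g$ for all $t$. Since $|e^{iTgn}-1|\le2\pi|n|\theta$ for integers $n$, we also have $\|B(T)\|\le2\pi a\theta/g$.

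The Dyson series is $F_0(-T)F_{\pm V}=\sum_n(\mp i)^nI_n$, where
$$I_n=\int_{0<t_1<\dots<t_n<T}V(t_n)\cdots V(t_1)\,dt.$$
Here $I_1=B(T)$, and integrating first in $t_1$ gives $\|I_n\|\le\frac{2a}g\frac{(aT)^{n-1}}{(n-1)!}$. The even terms cancel in the difference, so
$$\|F_V-F_{-V}\|\le C\,(a\theta+a^3)/g.\tag{14}$$

**Establishing the lower bound.** Suppose that $\pm V\in\mathcal V$ and that the right side of (14) is at most $\varepsilon$. Then $\mathrm P=F_V$ is a valid solver for both $V$ and $-V$. By Proposition 1(ii), $\mathcal R_\infty(\varepsilon)\ge\|V\|=a/\sqrt2$.

For (i), take $a=cg^{-r}$ with $c$ small, and note that $g^{-3r-1}\le g^{-r-\mu}$. For (ii), let $g$ be the denominator of $T/2\pi$, so that $\theta=0$, and take $a=c\varepsilon^{1/3}$. ∎

**Proof of Corollary 6.** Part (i) and the upper bound in (ii) follow from Proposition 1 and Theorems 2 and 3.

For the lower bound, let $q_n$ be the continued-fraction denominators of $T/2\pi$. They satisfy $\operatorname{dist}(q_nT/2\pi,\mathbb Z)\le1/q_{n+1}$, so the hypothesis gives $q_{n+1}\le q_n^{1+o(1)}$. Consecutive denominators are coprime, so at least one of any two consecutive ones is odd.

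Let $g$ be the least odd $q_n\ge\varepsilon^{-1/(r+2)}$. Then $g\le\varepsilon^{-1/(r+2)-o(1)}$. Apply Theorem 4(i) with $\mu=2$, and use $\mathcal R_\infty\le\mathcal R_1$. ∎

## Appendix E. Proof of Theorem 5

### E.1 Rigidity on the Circle

Write $e_k(x)=e^{ikx}$.

**Lemma 10.** *Let $h=-\partial^2+v$ and $\tilde h=-\partial^2+\tilde v$ on $\mathbb T$, where $v,\tilde v$ are bounded, real and of mean zero. If $e^{-iTh}=e^{-iT\tilde h}$ for some $T>0$, then $v=\tilde v$.*

*Proof.* The common propagator $U$ commutes with $w=v-\tilde v$, by (1).

**Irrational $T/\pi$.** Apply (6) with $z=\sum_{0<|m|\le L}v[m]e_{k+m}/\omega(k,m)$. Letting $k\to\infty$ and then $L\to\infty$ gives $\|Ue_k-e^{-iTk^2}e_k\|\to0$. Hence
$$0=\langle[U,w]e_k,e_{k+m}\rangle=w[m]\big(e^{-iT(k+m)^2}-e^{-iTk^2}\big)+o(1).$$
For $m\ne0$, the bracket does not tend to zero, because $e^{2iTm}\ne1$. So $w=0$.

**Rational $T/\pi$.** After taking a power of $U$, we may assume $T\in2\pi\mathbb N$. The periodic eigenvalues of $h$ can be labelled by $k\in\mathbb Z$ so that $\lambda_k=k^2+o(1)$ [Kappeler and Pöschel, 2003]. Thus the eigenvalues $e^{-iT\lambda_k}$ of $U$ tend to $1$.

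Suppose first that $U$ is not the identity. Then it has a nonzero finite-dimensional eigenspace $\mathcal E$, which is invariant under $h$ and $w$. Let $a$ be an eigenvalue of $w$ on $\mathcal E$, and let $Z=\{w\ne a\}$. The functions in $\mathcal E$ that vanish almost everywhere on $Z$ form a nonzero subspace.

This subspace is invariant under $h$, because $f''=0$ almost everywhere on $\{f=0\}$ for $f\in\mathcal H^2$. It therefore contains an eigenfunction of $h$. Eigenfunctions have isolated zeros, so $Z$ is null. Thus $w$ is constant, and hence zero.

Suppose now that $U$ is the identity. Then $\lambda_k\in(2\pi/T)\mathbb Z$, so $\lambda_k=k^2$ for all but finitely many $k$. Hence $\Theta(t)=\operatorname{Tr}(e^{-th}-e^{t\partial^2})$ extends to an entire function of $t$.

In the Duhamel expansion of $\Theta$, the first-order term vanishes because $v[0]=0$. By Hölder's inequality for Schatten norms, the term of order $n$ is at most $(t\|v\|_\infty)^n\operatorname{Tr}(e^{t\partial^2})/n!$. So the terms of order at least three sum to $O(t^{5/2})$ as $t\downarrow0$. By dominated convergence, the second-order term is
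$$\frac{t^2}2\sum_m|v[m]|^2\int_0^1e^{-t\sigma(1-\sigma)m^2}\sum_ke^{-t(k+\sigma m)^2}\,d\sigma=\frac{\sqrt\pi}2\|v\|^2t^{3/2}+o(t^{3/2}).$$
This is compatible with analyticity only if $v=0$. Likewise $\tilde v=0$. ∎

### E.2 Reduction to the Circle

For a primitive vector $p\in\mathbb Z^d$, let $v_p=\sum_nV[np]e_n$ and $h_p=-|p|^2\partial^2+v_p$. The function $v_p(p\cdot x)$ is an average of translates of $V$, so it is bounded. The functions $v_p$ together determine $V$. By Lemma 10 and a rescaling of time, $e^{-iTh_p}$ determines $v_p$.

Call $z\in\mathbb Z^d\cap p^\perp$ *$A$-generic* if $|z\cdot m|\ge A$ for all $m\in\mathbb Z^d\setminus\mathbb Zp$ with $|m|\le A$. The non-generic points lie in finitely many affine hyperplanes of $p^\perp$. So, for large $K$, the number of $A$-generic points of norm at most $K$ is of order $K^{d-1}$.

We claim that for each $f\in L^2(\mathbb T)$, uniformly over $A$-generic $z$,
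$$\big\|F_V\big(\varphi_zf(p\cdot x)\big)-e^{-iT|z|^2}\varphi_z\,(e^{-iTh_p}f)(p\cdot x)\big\|\to0\qquad(A\to\infty).\tag{15}$$

By linearity and density, assume $h_pf=\lambda f$. For $u=\varphi_zf(p\cdot x)$ we have
$$(H_V-|z|^2-\lambda)u=\varphi_zg,\qquad g=\big(V-v_p(p\cdot x)\big)f(p\cdot x).$$
The coefficients of $g$ vanish on $\mathbb Zp$. Apply (6) with the corrector
$$\sum_{|m|\le L,\ m\notin\mathbb Zp}\frac{g[m]}{\omega(z,m)-\lambda}\,\varphi_{z+m},$$
whose norm tends to zero as $A\to\infty$. The limit superior in (15) is then at most $T\|g_{>L}\|$. Letting $L\to\infty$ proves the claim.

### E.3 Proof of Part (i)

Let $(p_j,n_j)$ run through all pairs of a primitive vector and an integer, with each pair occurring infinitely often. Choose $j$-generic $z_j\perp p_j$ so that $k_j=z_j+n_jp_j$ satisfies $|k_1|\ge2$ and $|k_{j+1}|\ge2|k_j|$. Set
$$\psi_*=\sum_{j\ge1}2^{-j}\varphi_{k_j}.$$

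Suppose $E\psi_*=0$, and fix $m$. For large $j$ and $i\ne j$, (7) gives $|\langle E\varphi_{k_i},\varphi_{k_j+m}\rangle|=O(|k_j|^{-2})$, uniformly in $i$. Hence
$$\langle E\varphi_{k_j},\varphi_{k_j+m}\rangle=O(2^j|k_j|^{-2})\to0.$$
Take $m=(n'-n)p$ and restrict to the $j$ with $(p_j,n_j)=(p,n)$. By (15), the entry $\langle e^{-iTh_p}e_n,e_{n'}\rangle$ is the same for $V$ and $V'$. This holds for all $p,n,n'$, so $V=V'$. ∎

### E.4 Proof of Part (ii)

Let $V\ne V'$ lie in $\mathcal V$. By Lemma 10 and (15), there are $p$, $n_0$, $A$ and $a\in(0,1)$ such that $\|E\varphi_{z+n_0p}\|\ge2a$ for all $A$-generic $z$. By (5), the lower bound $a$ holds throughout an $L^\infty$ neighborhood of the pair $(V,V')$.

Apply (8) to $E$ restricted to these modes with $|z|\le K$, using $\|E\|\le2$. For large $K$, this gives $s_n(EG)\ge cK^{-\gamma}$ with $n\ge cK^{d-1}$, where $c$ depends only on the neighborhood.

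Since $\gamma d/r<d-1$, we may let $K\to\infty$ and then $B\to\infty$ in Lemma 8. Almost surely, $E\psi\ne0$ throughout the neighborhood. Countably many such neighborhoods cover all distinct pairs. ∎

## Appendix F. Proof of Theorem 7

Let $\sigma=r-d/2$. Take integers $1\le M\le Q$ and $L\ge C_dQ^2$, where $C_d$ is large.

A frequency $\mathbf m$ of $\mathbf V$ has either one nonzero block $p$, with coefficient $v[p]$, or two nonzero blocks $p,-p$, with coefficient $w[p]$. By Cauchy–Schwarz,
$$\sum_{\mathbf m}|\mathbf V[\mathbf m]|\le CN^2,\qquad\sum_{|\mathbf m|_\infty>Q}|\mathbf V[\mathbf m]|\le CN^2Q^{-\sigma}.\tag{16}$$
Call such a frequency *low* if $|\mathbf m|_\infty\le Q$. The *targets* are the frequencies $(p,0,\dots,0)$ and $(p,-p,0,\dots,0)$ with $0<|p|_\infty\le M$.

**Defining the query.** Let $\zeta=(1,Q+1,\dots,(Q+1)^{d-1})$ and $\mathbf n=(\zeta,2\zeta,\dots,N\zeta)$. Then $\mathbf n\cdot\mathbf m$ is a nonzero integer for every low $\mathbf m$.

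For $1\le j\le d+2$, set $\mathbf k_j=jL\mathbf n+\mathbf u_j$. Here $\mathbf u_j$ is the $j$-th unit vector of the first block if $j\le d$, and zero otherwise. With the signs appropriate to the statistics, define
$$\Phi_{\mathbf k}=\frac1{\sqrt{N!}}\sum_{\tau\in S_N}(\pm1)^\tau\varphi_{\tau\mathbf k},\qquad\psi=\frac1{\sqrt{d+2}}\sum_j\Phi_{\mathbf k_j}.$$
In every tuple indexing a $\Phi$ below, the first coordinates of the blocks are strictly increasing. Distinct tuples therefore give orthonormal vectors. Multiplication by $\mathbf V$, or by its low part, commutes with permutations.

**The flow is almost free.** Let $\mathbf m$ be a target, and let $\mathbf k$ be $\mathbf k_j$ or $\mathbf k_j+\mathbf m$. For every low $\mathbf m'$ we have $|\omega(\mathbf k,\mathbf m')|\ge2L-CQ^2\ge L$. Apply (6) with the corrector $\sum_{\mathbf m'\text{ low}}\mathbf V[\mathbf m']\Phi_{\mathbf k+\mathbf m'}/\omega(\mathbf k,\mathbf m')$. By (16),
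$$\|F_{\mathbf V}\Phi_{\mathbf k}-e^{-iT|\mathbf k|^2}\Phi_{\mathbf k}\|\le C\big(N^2Q^{-\sigma}+N^4/L\big).\tag{17}$$

**Reading one coefficient.** Write $\omega_j=\omega(\mathbf k_j,\mathbf m)$ and $b_j=e^{-iT|\mathbf k_j+\mathbf m|^2}-e^{-iT|\mathbf k_j|^2}$. Identity (7) also holds for the $\Phi_{\mathbf k}$, since they are eigenfunctions of $\Delta$. With (16) and (17), it gives
$$\omega_j\langle F_{\mathbf V}\Phi_{\mathbf k_j},\Phi_{\mathbf k_j+\mathbf m}\rangle=b_j\mathbf V[\mathbf m]+O\big(N^4Q^{-\sigma}+N^6/L\big).$$

For $i\ne j$ we have $\big||\mathbf k_j+\mathbf m|^2-|\mathbf k_i|^2\big|\ge L^2|\mathbf n|^2$, while $|\omega_j|\le CL|\zeta|M\le CLQ^d$. By (7), each cross term $\omega_j\langle F_{\mathbf V}\Phi_{\mathbf k_i},\Phi_{\mathbf k_j+\mathbf m}\rangle$ is $O(N^2M/L)$. Therefore
$$\sqrt{d+2}\;\omega_j\langle y,\Phi_{\mathbf k_j+\mathbf m}\rangle=b_j\mathbf V[\mathbf m]+O\big(N^4Q^{-\sigma}+N^6M/L+\varepsilon LQ^d\big).\tag{18}$$

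For $i\le d$, direct computation gives
$$2p_i=\omega_i-\omega_{d+1}+(d+1-i)(\omega_{d+2}-\omega_{d+1}).$$
Choosing $i$ with $p_i\ne0$ and using (3), we get $\max_j|b_j|\ge c|e^{2iTp_i}-1|\ge cM^{1-\mu}$.

**The estimator.** For each target, choose $j$ maximizing $|b_j|$, and estimate $\mathbf V[\mathbf m]$ by the left side of (18) divided by $b_j$. This defines two trigonometric polynomials. Let $\widehat v$ be the real part of the first, and let $\widehat w$ be the real even part of the second. Summing the errors over the $O(M^d)$ targets and adding the tails gives
$$\|\widehat{\mathbf V}-\mathbf V\|_\infty\le CN^2\Big[M^{-\sigma}+M^{d+\mu-1}\big(N^4Q^{-\sigma}+N^6M/L+\varepsilon LQ^d\big)\Big].$$
Choose $M$, then $Q$, then $L$, and finally the threshold for $1/\varepsilon$, each as a sufficiently large constant times a sufficiently large power of $N/\delta$. The right side is then at most $\delta$, and (5) completes the proof. ∎
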